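# Convergence Order of Weighted-Newton Methods in Banach Spaces, the Associativity Equations and the Schwarz–Christoffel Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharma, Argyros and Kumar carried a family of optimal eighth order scalar methods over to Banach spaces. Each member consists of a Newton step, a fourth order predictor and a fixed corrector. We determine on which operators the family keeps its order, for smooth $F$ with invertible derivative and for the integral divided difference. The order is always at least six. It is at least seven for all predictors and all right-hand sides if and only if $F'^{-1}F''$ is the second derivative of a solution of the oriented associativity (WDVV) equations. A new corrector with the same evaluations has order at least eight on exactly these operators. When $F''$ is nondegenerate, the original corrector reaches order eight only if $F$ is, up to a linear isomorphism, differentiable over a commutative Banach algebra. The two classes differ on a classical problem: the Schwarz–Christoffel side-length equations of a bounded polygon with at least four vertices and no angle equal to $0$, $\pi$ or $2\pi$. There the three published methods have order exactly seven from almost every nearby initial point, and the new corrector gives at least eight.

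**Keywords:** weighted-Newton methods; order of convergence; Banach spaces; associativity equations; Schwarz–Christoffel mapping

**MSC:** 65H10; 65J15; 53D45; 30C30

## 1. Introduction

This paper concerns the speed at which certain iterations approach a solution $\alpha$ of

$$F(x)=r, \tag{1}$$

where $F$ maps an open convex subset $D$ of a real Banach space $B_1$ into a real Banach space $B_2$. Iterations are written for $r=0$. For other right-hand sides, $F$ is replaced by $F-r$.

Sharma and Arora [1] constructed a family of scalar methods of order eight that use four evaluations per step. This order is optimal in the sense of Kung and Traub (see [2] for the upper bound). Sharma, Argyros and Kumar [3] transferred the family to Banach spaces. With

$$J=F'(x),\qquad R=F[y,x],\qquad P=F[z,y],\qquad Q=F[z,x],$$

where $F[\cdot,\cdot]$ is a divided difference, one step $x\mapsto x^+$ reads

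$$y=x-J^{-1}F(x),\qquad z=\phi_4(x,y),\qquad x^+=\Psi_8:=z-(2P-Q)^{-1}PQ^{-1}F(z). \tag{2}$$

The predictor $\phi_4$ may be any fourth order scheme. Methods (7)–(9) of [3] use, respectively,

$$z=y-(2R-J)^{-1}F(y), \tag{3}$$

$$z=y-(2R^{-1}-J^{-1})F(y), \tag{4}$$

$$z=y-R^{-1}JR^{-1}F(y). \tag{5}$$

We call the resulting iterations methods (3)–(5).

Local convergence is studied in [3], but the order eight is supported there only by computation. Scalar orders need not survive in several variables. Grau-Sánchez, Noguera and Amat [4] showed that the usual componentwise divided difference can lower the order of the Ostrowski-type methods of [5], and that a better approximation of the integral divided difference restores it. The corrector $\Psi_8$, however, can lose order even with the exact integral divided difference. We therefore ask: *on which operators does the family (2) have order six, seven or eight?*

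The answer involves the oriented associativity equations for a map $V:D\to B_1$,

$$V''(x)\big(V''(x)(u,v),w\big)=V''(x)\big(u,V''(x)(v,w)\big),\qquad u,v,w\in B_1. \tag{6}$$

These are the metric-free form [6] of the Witten–Dijkgraaf–Verlinde–Verlinde (WDVV) equations of topological field theory [7]. We show that the family has order at least seven for all right-hand sides exactly when $F'^{-1}F''=V''$ for a solution of (6). On the same operators, and on no others, the corrector

$$\Psi_*:=z-\big(P+2(Q-R)+(J-R)P^{-1}(J-R)\big)^{-1}F(z) \tag{7}$$

gives order at least eight for all predictors and right-hand sides.

The correspondence between (6) and pencils of flat connections, used in Theorem 2, is standard [6,7]. For gradients, the algebra defined by $F'^{-1}F''$ appears in the work of Totaro [8] and Hildebrand [9]. The differential structure used in Section 4 is also known [10,11]. To our knowledge, the link with the order of an iteration, the corrector (7), and the order statements of Theorems 2–4 are new.

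Section 2 contains the error equations and the two classification theorems. Section 3 gives examples of each order, including test problems from [3]. Section 4 treats the Schwarz–Christoffel problem.

## 2. Local Convergence

We work under the following conditions (A):

$(a_1)$ $F:D\to B_2$ is of class $C^\infty$, and $F'(x)$ has a bounded inverse for every $x\in D$.

$(a_2)$ $F[x,y]=\int_0^1F'(y+t(x-y))\,dt$.

The divided difference $(a_2)$ is among those used in [3]. The componentwise formula of [3, Section 4] is not considered here.

Every $\alpha\in D$ solves (1) with $r=F(\alpha)$. A *predictor* at $\alpha$ is a map $x\mapsto z$ with $z-\alpha=O(\|x-\alpha\|^4)$. A method has *order at least $p$* at $\alpha$ if $x^+-\alpha=O(\|x-\alpha\|^p)$. It has *order exactly $p$* if, moreover, $O$ cannot be replaced by $o$. A *corrector* has order at least $p$ at $\alpha$ if the resulting method does for every predictor.

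Put $\Omega(x)=F'(x)^{-1}F''(x)$. At a given $\alpha$ define

$$uv=\tfrac12\,\Omega(\alpha)(u,v),\qquad C(u,v,w)=\tfrac16F'(\alpha)^{-1}F'''(\alpha)(u,v,w).$$

This product on $B_1$ is commutative but need not be associative. Write $L_uv=uv$, $C_{u,v}=C(u,v,\cdot)$, $e^2=ee$, $e^3=ee^2$ and $e^4=ee^3$. Define the operators

$$K(e)=L_{e^2}-L_e^2,\qquad H(e)=L_eL_{e^2}+L_{e^2}L_e-2L_{e^3},\qquad N(e)=L_eC_{e,e}+C_{e,e}L_e,$$

$$M(e)=2L_{C(e,e,e)}-N(e)+H(e),\qquad M_*(e)=2\big(N(e)-L_{C(e,e,e)}-C_{e,e^2}\big)-H(e).$$

Below, $e=x-\alpha$ and $O_k$ stands for $O(\|e\|^k)$.

**Theorem 1.** *Assume (A) and let $\alpha\in D$. For every predictor, both correctors are defined for $x$ near $\alpha$, and*

$$\Psi_8-\alpha=\big(K(e)+M(e)\big)(z-\alpha)+O_8, \tag{8}$$

$$\Psi_*-\alpha=\big(-K(e)+M_*(e)\big)(z-\alpha)+O_8. \tag{9}$$

*The schemes (3), (4) and (5) satisfy*

$$z-\alpha=Z(e)+O_5,\qquad Z(e)=e^2e^2+\kappa e^4-C(e,e,e^2), \tag{10}$$

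*with $\kappa=0$, $2$ and $1$, respectively.*

*Both correctors have order at least six. Each has order at least seven at $\alpha$ if and only if the product at $\alpha$ is associative.*

**Proof.** Translating the variable and multiplying the equation by $F'(\alpha)^{-1}$, we may assume $\alpha=0$, $F(0)=0$ and $F'(0)=I$. Integrating the Taylor expansion of $F'$ gives

$$F[u,v]=I+L_{u+v}+C_{u,u}+C_{u,v}+C_{v,v}+\rho(u,v),$$

where $\rho$ vanishes to third order at the origin and its derivative vanishes to second order. The Newton step is

$$y=J^{-1}(Je-F(e))=e^2+2C(e,e,e)-2e^3+O_4.$$

Since $z=O_4$ and $\rho(y,e)-\rho(z,e)=O_4$, we obtain

$$\begin{aligned}
P&=I+L_y+O_4, & Q-P&=L_e+C_{e,e}-L_{e^2}+O_3,\\
R-Q&=L_y+C_{e,e^2}+O_4, & J-R&=L_e+2C_{e,e}-L_{e^2}+O_3.
\end{aligned}$$

Each corrector has the form $z-A^{-1}F(z)$. For $\Psi_8$,

$$A=QP^{-1}(2P-Q)=P-(Q-P)P^{-1}(Q-P).$$

As $P^{-1}=I+O_2$, this gives

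$$A=I+L_y-L_e^2-N(e)+L_eL_{e^2}+L_{e^2}L_e+O_4=I+K(e)+M(e)+O_4.$$

For $\Psi_*$, in the same way,

$$A=I-L_y-2C_{e,e^2}+L_e^2+2N(e)-L_eL_{e^2}-L_{e^2}L_e+O_4=I-K(e)+M_*(e)+O_4.$$

All operators to be inverted tend to $I$, so the steps are defined near $0$. In both cases $A=I+O_2$ and $F(z)=z+O_8$. Hence $z-A^{-1}F(z)=(A-I)z+O_8$, which proves (8) and (9).

Next write (3)–(5) as $z=y-WF(y)$, and put $\Delta=J-R=L_e+O_2$. The three weights are

$$(R-\Delta)^{-1},\qquad 2R^{-1}-(R+\Delta)^{-1},\qquad R^{-1}+R^{-1}\Delta R^{-1}.$$

By the Neumann series, they equal $R^{-1}+R^{-1}\Delta R^{-1}+(1-\kappa)L_e^2+O_3$. Since $R-\Delta=I+2L_{e^2}-C_{e,e}+O_3$, it follows that

$$W=I-2L_{e^2}+C_{e,e}-\kappa L_e^2+O_3.$$

Together with $F(y)=y+e^2e^2+O_5$, this yields (10).

By (8) and (9), the order is at least six. If the product is associative, then $K=0$ and the order is at least seven.

Conversely, suppose that one corrector has order at least seven. Apply it to the predictor (3), and also to that predictor plus $\|x-y\|^4w$, where $w\in B_1$ is fixed. Subtracting the two error equations gives $\|e\|^4K(e)w=O_7$. Hence $K=0$ by homogeneity. Polarization gives $2w(uv)=u(vw)+v(uw)$, that is,

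$$3w(uv)=u(vw)+v(uw)+w(uv).$$

The right side is symmetric in $u,v,w$, so the product is associative. □

We now let the right-hand side of (1) vary.

**Theorem 2.** *Under (A), the following statements are equivalent.*

*(i) $\Psi_8$ has order at least seven at every $\alpha\in D$.*

*(ii) $\Psi_*$ has order at least eight at every $\alpha\in D$.*

*(iii) The product is associative at every $\alpha\in D$.*

*(iv) There is a smooth $V:D\to B_1$ with $F''(x)=F'(x)V''(x)$ on $D$.*

*The map $V$ in (iv) solves (6). Conversely, every smooth solution of (6) on $D$ arises in this way from an operator $F:D\to B_1$ satisfying $(a_1)$.*

**Proof.** Theorem 1 shows that (i) is equivalent to (iii), and that (ii) implies (iii).

Differentiating $\Omega=F'^{-1}F''$ in a direction $d$ gives

$$\Omega'(\alpha)(d,u,v)=6C(d,u,v)-4\,d(uv). \tag{11}$$

Thus $\Omega'$ is totally symmetric on $D$ if and only if (iii) holds. If $\Omega=V''$, then $\Omega'$ is symmetric. If $\Omega'$ is symmetric, two applications of the Poincaré lemma on the convex set $D$ give $\Omega=V''$. So (iii) and (iv) are equivalent, and (iii) then says that $V$ solves (6).

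Assume (iii), and differentiate the identity $\Omega(\Omega(u,v),w)=\Omega(u,\Omega(v,w))$ in the direction $d$. After substitution of (11), the terms $duvw$ cancel and leave

$$C(d,uv,w)+C(d,u,v)\,w=C(d,u,vw)+u\,C(d,v,w). \tag{12}$$

For $d=u=v=e$ this reads $C_{e,e^2}+L_{C(e,e,e)}=N(e)$. Associativity also gives $K=H=0$. Therefore

$$M_*(e)=0,\qquad M(e)=L_{C(e,e,e)}-C_{e,e^2}, \tag{13}$$

and (ii) follows from (9).

Finally, let $V$ solve (6), fix $a\in D$, and write $V''_u=V''(x)(u,\cdot)$. Consider the linear system

$$\partial_uG=G\,V''_u,\qquad G(a)=I.$$

Its compatibility condition is that $V''_uV''_v+\partial_uV''_v$ be symmetric in $u$ and $v$, and this follows from (6). By the Frobenius theorem, the system has a smooth solution on the convex set $D$. Along each segment from $a$, $G$ is the fundamental solution of a linear differential equation, so it is invertible. Since $(\partial_uG)v$ is symmetric in $u$ and $v$, we have $G=F'$ for some $F$, and then $F''=F'V''$. □

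To decide when $\Psi_8$ itself has order eight, call $F''$ *nondegenerate at $\alpha$* if $F''(\alpha)(u,\cdot)$ is invertible for some $u$. If the product is also associative, it has the unit $\mathbf 1=L_u^{-1}u$. In that case put

$$c=C(\mathbf 1,\mathbf 1,\mathbf 1),\qquad b=(1+\kappa)\mathbf 1-c,\qquad S(u,v,w)=C(u,v,w)-c\,uvw.$$

**Lemma 1.** *Assume (A) and the statements of Theorem 2, and let $F''$ be nondegenerate at $\alpha$. Then $S(\mathbf 1,\cdot,\cdot)=0$, and each of methods (3)–(5) satisfies $x^+-\alpha=E(e)+O_8$, where*

$$E(e)=S(e,e,e)Z(e)-S(e,e^2,Z(e)),\qquad Z(e)=be^4-S(e,e,e^2). \tag{14}$$

*If $E$ vanishes identically, then $bS=0$.*

**Proof.** Taking $u=v=\mathbf 1$ in (12) gives $C(d,\mathbf 1,w)=C(d,\mathbf 1,\mathbf 1)w$. The case $d=\mathbf 1$ shows that $C(\mathbf 1,\mathbf 1,w)=cw$. Hence $C(d,\mathbf 1,w)=cdw$, which is the first claim. Formula (14) follows from (8), (10) and (13).

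As a polynomial in $t$,

$$E(t\mathbf 1+u)=-2t^5S(u,u,b)+t^4\big[bS(u,u,u)-S(u,u^2,b)-8S(u,u,bu)\big]+\cdots,$$

where the omitted terms have lower degree. If $E=0$, the leading coefficient gives $S(\cdot,\cdot,b)=0$. Identity (12) also holds for $S$, and with the arguments $(u,b,u,u)$ it now gives $S(u,u,bu)=bS(u,u,u)$. The coefficient of $t^4$ is therefore $-7bS(u,u,u)$. Polarization finishes the proof. □

**Theorem 3.** *Assume (A), and let $F''$ be nondegenerate at every point of $D$. The following statements are equivalent.*

*(i) $\Psi_8$ has order at least eight at every $\alpha\in D$.*

*(ii) The statements of Theorem 2 hold, and two of methods (3)–(5) have order at least eight at every $\alpha\in D$.*

*(iii) There are a continuous, commutative, associative and unital product on $B_1$, and an isomorphism $T:B_2\to B_1$, such that every $TF'(x)$, $x\in D$, is a multiplication operator for this product.*

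*The implication from (iii) to (i) does not require nondegeneracy.*

**Proof.** Clearly (i) implies (ii).

Assume (ii). At each point, Lemma 1 gives $bS=0$ for two elements $b$ that differ by a nonzero multiple of $\mathbf 1$. Hence $S=0$ throughout $D$.

Fix $a\in D$, and let $\mathcal A$ be the algebra of multiplication operators for the product at $a$. An operator $G$ that commutes with $\mathcal A$ is multiplication by $G\mathbf 1$. So $\mathcal A$ is its own commutant. In particular, it is closed and contains the inverses of its invertible elements.

Consider a segment $x(t)=a+td$ in $D$. Since $S=0$, (11) becomes

$$\Omega'(x(t))(d,u,v)=\Omega(x(t))(Y(t)u,v),\qquad Y(t)u=(3c-2\cdot\mathbf 1)\,du.$$

Here the product, $c$ and $\mathbf 1$ are taken at $x(t)$, and they depend continuously on $t$. Define $\Lambda(t)u=\Omega(x(t))(u,\cdot)$. Then $\Lambda'=\Lambda Y$, so $\Lambda(t)=\Lambda(0)U(t)$, where $U'=UY$ and $U(0)=I$. Thus $\Lambda(t)u\in\mathcal A$ for all $u$.

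Now $G(t)=F'(a)^{-1}F'(x(t))$ solves $G'=G\,(\Lambda(t)d)$ with $G(0)=I$, so it stays in $\mathcal A$. This proves (iii) with $T=F'(a)^{-1}$.

Assume (iii), and let $\mathcal A$ be the corresponding algebra of multiplication operators. It is closed and inverse-closed, as above. At any $\alpha$, all the operators $L_u$ and $C_{u,v}$ therefore lie in $\mathcal A$ and commute. So the product at $\alpha$ is associative, and

$$C(e,e^2,w)=C_{e,w}L_ee=L_eC_{e,e}w=C_{e,e}L_we=L_wC(e,e,e).$$

Hence $M=0$ by (13), and (8) gives (i). □

**Remark 1.** Statement (iii) says that $TF$ is differentiable over a commutative Banach algebra, as in Lorch's theory [12] but with real scalars. If the algebra is finite-dimensional and has no nonzero nilpotents, it is a product of copies of $\mathbb R$ and $\mathbb C$. The system then splits into independent real and holomorphic scalar equations.

**Remark 2.** If $F=\nabla\Phi$ on $D\subset\mathbb R^m$, the curvature operators of the Hessian metric $\Phi''$ are $L_vL_u-L_uL_v$ (see [8]). The statements of Theorem 2 then hold exactly when this metric is flat.

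Individual sequences may converge faster than the error equation suggests. The next lemma gives a condition under which almost none do. Its proof is the Green function argument of complex dynamics [13,14]. As in [3], the computational order of convergence is

$$\mathrm{COC}_n=\ln\frac{\|x_{n+1}-\alpha\|}{\|x_n-\alpha\|}\Big/\ln\frac{\|x_n-\alpha\|}{\|x_{n-1}-\alpha\|}.$$

**Lemma 2.** *Let $\psi$ be a real analytic map into $\mathbb R^m$, defined near $0\in\mathbb R^m$, with $\psi(e)=E(e)+O_{p+1}$. Suppose that $E$ is a homogeneous polynomial map of degree $p\ge2$ and that $\det E'\not\equiv0$. Then, for almost every $e$ near $0$, the iterates $\psi^n$ satisfy*

$$-\infty<\lim_{n\to\infty}p^{-n}\ln\|\psi^n(e)\|<0.$$

*In particular, $\mathrm{COC}_n\to p$.*

**Proof.** Complexify and use the maximum norm. Choose $\gamma,\delta>0$ with $\gamma\delta<1$ and $\gamma\|\psi(e)\|\le(\gamma\|e\|)^p$ for $\|e\|<\delta$. On this polydisc, the functions

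$$g_n=p^{-n}\ln(\gamma\|\psi^n\|)$$

are negative and plurisubharmonic, and they decrease with $n$. Their limit $g$ is either plurisubharmonic or identically $-\infty$. We first exclude the second case.

Let $a_n=\max_{\|e\|\le1}\|E^n(e)\|$. Since $\det E'\not\equiv0$, the image of the closed unit polydisc under $E$ contains a polydisc. Apply Bernstein's growth inequality for polynomials to $E^n$, on complex lines through the center of that polydisc. This gives $a_{n+1}\ge\theta^{p^n}a_n$ with $\theta\in(0,1)$ independent of $n$. Hence $a_n\ge\theta^{p^n}$.

The map $E^n$ is the term of degree $p^n$ in the Taylor series of $\psi^n$. By Cauchy's estimate,

$$\max_{\|e\|\le\delta/2}\|\psi^n(e)\|\ge(\theta\delta/2)^{p^n}.$$

So, for some constant $k$, the nested compact sets $\{\|e\|\le\delta/2,\ g_n\ge-k\}$ are all nonempty. Therefore $g\not\equiv-\infty$.

It remains to see that $g$ cannot equal $-\infty$ on a subset of $\mathbb R^m$ of positive measure. For $m=1$ this holds because polar sets have zero length. In general, Fubini's theorem would give $g(\cdot,e')\equiv-\infty$ for all $e'$ in a subset of $\mathbb R^{m-1}$ of positive measure. Induction on $m$ would then give $g\equiv-\infty$. □

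## 3. Examples

All calculations in this section are exact. In each example, $D$ is a small ball around the solution.

**Example 1 (order eight).** The operator in [3, Example 1] has a diagonal Jacobian. By Theorem 3, $\Psi_8$ has order at least eight on it.

**Example 2 (order six).** Consider the cyclic system of [3, Example 4],

$$x_i^2x_{i+1}=1\quad(i \bmod m),\qquad \alpha=(1,\dots,1).$$

For $\omega^m=1$, let $f_\omega=(\omega^i)_i\in\mathbb C^m$. The complexified product at $\alpha$ is

$$f_\omega f_\eta=\frac{1+\omega+\eta}{2+\omega\eta}\,f_{\omega\eta}.$$

It has the unit $\mathbf 1=f_1$, and Euler's identity gives $C(\mathbf 1,u,v)=uv/3$.

The operator $K(t\mathbf 1+u)=K(u)$ annihilates $\mathbf 1$ and $u$. By (10),

$$Z(t\mathbf 1+u)=(\kappa+\tfrac23)(t^4\mathbf 1+4t^3u+6t^2u^2)+\text{terms of degree at most one in }t.$$

So, for $e=t\mathbf 1+u$, the coefficient of $t^2$ in the sixth order error term $K(e)Z(e)$ is $(6\kappa+4)(u^2u^2-u^4)$. For $u=f_\omega$,

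$$u^2u^2-u^4=-\frac{\omega^2(1+2\omega)(\omega-1)^4(\omega+1)}{(2+\omega^2)^2(2+\omega^3)(2+\omega^4)}\,f_{\omega^4},$$

which is nonzero for $\omega\ne\pm1$. Hence methods (3)–(5) have order exactly six for every $m\ge3$.

This is consistent with the value $8.000$ reported in [3]. The initial point used there lies on the invariant diagonal, where the iteration reduces to the scalar one for $t^3=1$.

**Example 3 (order seven).** Let $F$ be a planar map that satisfies $(a_1)$ and is homogeneous of degree $k\neq1$. By Euler's identity, the product at $\alpha$ has the unit $2\alpha/(k-1)$. A two-dimensional commutative unital algebra is associative, so the statements of Theorem 2 hold.

In particular, take $m=2$ in Example 2 and put $f=(1,-1)$. Then

$$f^2=-\tfrac13\mathbf 1,\qquad C(f,f,f)=-f,\qquad S(f,f,f)=-\tfrac89f.$$

For $x=(1+s,1-s)$, formula (14) gives

$$x^+-\alpha=-\frac{8(3\kappa+2)}{243}\,s^7\,(1,-1)+O(s^8).$$

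Thus methods (3)–(5) have order exactly seven, while $\Psi_*$ has order at least eight.

**Example 4 (the role of the predictor).** The necessity of associativity in Theorem 1 concerns the whole family, and it can fail for a single member. For the matrix equation $X^2=I$ at $\alpha=I$, the product is $(UV+VU)/2$, which is not associative for matrices of size at least two. Methods (3)–(5) nevertheless have order at least eight there. Indeed, $C=0$, and $z$ lies in the commutative algebra generated by $I$ and $e$, on which $K(e)$ and $H(e)$ vanish. We do not classify the operators on which one particular predictor is exceptional.

## 4. Applications

Let $m\ge2$ and $D=\{x\in\mathbb R^m:0<x_1<\dots<x_m\}$, and put $x_0=0$. In this section subscripts denote coordinates. Given exponents $\beta_0,\dots,\beta_m$ with sum $\sigma$, define

$$F_k(x)=\int_{x_{k-1}}^{x_k}\prod_{j=0}^m|t-x_j|^{\beta_j}\,dt,\qquad k=1,\dots,m. \tag{15}$$

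We assume that

$$\beta_j>-1,\quad \beta_j\ne0\quad(0\le j\le m),\qquad \sigma\in(0,\infty)\cup\big((-\infty,-1)\setminus\mathbb Z\big). \tag{16}$$

Two classical problems have this form.

*The Schwarz–Christoffel parameter problem* [15]. Take a bounded polygon with $m+2$ vertices and interior angles $\pi\theta_0,\dots,\pi\theta_m,\pi\theta_\infty$ in $(0,2\pi)\setminus\{\pi\}$. Put $\beta_j=\theta_j-1$. Then $\sigma=-1-\theta_\infty$, so (16) holds. Map the upper half-plane conformally onto the polygon, with prevertices $0,x_1,\dots,x_m,\infty$. After a dilation of the half-plane, the multiplicative constant in the Schwarz–Christoffel formula has modulus one. The prevertices then solve $F(x)=r$, where $r$ lists $m$ consecutive side lengths.

*Polynomials with prescribed critical values.* If all $\beta_j=1$, then $F_k$ is the absolute difference of consecutive critical values of a polynomial with derivative $\prod_j(t-x_j)$. In this case $F$ is a polynomial map.

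**Theorem 4.** *Let $F$ be given by (15) and (16), with $m\ge2$ and the divided difference $(a_2)$. Then (A) holds, and at every $\alpha\in D$:*

*(i) methods (3)–(5) have order exactly seven;*

*(ii) for each of them, $\mathrm{COC}_n\to7$ for almost every initial point near $\alpha$;*

*(iii) the corrector $\Psi_*$ has order at least eight.*

**Proof.** *Step 1: Invertibility.* The substitution $t=x_{k-1}+s(x_k-x_{k-1})$ shows that $F$ is jointly analytic in $x$ and in the exponents $\beta_j>-1$. Analytic identities in the exponents may therefore be checked for large $\beta_j$, where differentiation under the integral in (15) is allowed. Varchenko's determinant formula [16] gives

$$\det F'(x)=\frac{\prod_{j=0}^m\Gamma(\beta_j+1)}{\Gamma(\sigma+1)}\prod_{0\le i<j\le m}(x_j-x_i)^{\beta_i+\beta_j}$$

for positive exponents, and hence for all $\beta_j>-1$. By (16) the determinant is nonzero, so (A) holds.

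*Step 2: Associativity.* Let $x_0$ vary as well. Since $F$ is invariant under translations, we identify $\mathbb R^m$ with $\mathbb R^{m+1}$ modulo constant vectors. Write $u_{ij}=u_i-u_j$. Partial fractions give the Euler–Poisson–Darboux equations

$$x_{ij}\,\partial_i\partial_jF=\beta_i\partial_jF-\beta_j\partial_iF\qquad(i\ne j).$$

Translation invariance gives $F''(u,v)=-\sum_{i<j}u_{ij}v_{ij}\,\partial_i\partial_jF$. Consequently, modulo constant vectors,

$$\Omega(x)(u,v)_i=\sum_{j\ne i}\beta_j\frac{u_{ij}v_{ij}}{x_{ij}}. \tag{17}$$

This is the Lauricella connection studied in [10]. It equals $V''$ for

$$V_i(x)=\sum_{j\ne i}\beta_jx_{ij}\ln|x_{ij}|,$$

the vector form of a WDVV solution in [11]. Theorem 2 now gives (iii), and shows that methods (3)–(5) have order at least seven.

*Step 3: The unit and an invariant form.* The map $F$ is homogeneous of degree $\sigma+1$. By Euler's identity, the product at $\alpha$ has the unit $\mathbf 1=2\alpha/\sigma$, so Lemma 1 applies. The same identity shows that $c$ and $b$ are multiples of $\mathbf 1$, which we identify with the scalars

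$$c=\frac{2(\sigma-1)}{3\sigma},\qquad b=\kappa+\frac{\sigma+2}{3\sigma}.$$

The number $b$ vanishes only if $\sigma\in\{-2,-\frac27,-\frac12\}$. Hence $b\neq0$ by (16).

The bilinear form

$$\langle u,v\rangle=\sum_i\beta_iu_iv_i-\frac1\sigma\Big(\sum_i\beta_iu_i\Big)\Big(\sum_i\beta_iv_i\Big)$$

is well defined and nondegenerate modulo constant vectors. By (17),

$$\langle\Omega(x)(u,v),w\rangle=\sum_{i<j}\beta_i\beta_j\frac{u_{ij}v_{ij}w_{ij}}{x_{ij}}.$$

This expression and its derivative in $x$ are totally symmetric. By (11) and the value of $c$, we have at $\alpha$

$$6S(u,v,w)=\Omega'(u,v,w)+\sigma^{-1}\Omega(u,\Omega(v,w)). \tag{18}$$

Together with associativity, this shows that $\langle S(u,v,w),d\rangle$ is totally symmetric. Since $S(\mathbf 1,\cdot,\cdot)=0$, all values of $S$ lie in the hyperplane $\mathbf 1^\perp$.

*Step 4: Some $S(u,u,\cdot)$ has rank $m-1$.* As $\sigma\ne0$, there is an index $k$ with $\beta_k\ne\sigma$. Represent classes by vectors whose $k$th coordinate is zero, and let $u$ be the class of the $k$th coordinate vector. Put $X=\operatorname{diag}(\alpha_j-\alpha_k)_{j\ne k}$. Let $G$ be the sum of $\beta_kI$ and the $m\times m$ matrix all of whose rows equal $(\beta_j)_{j\ne k}$. By (17),

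$$\Omega(u,\cdot)=-GX^{-1},\qquad \Omega'(u,u,\cdot)=-GX^{-2}.$$

Then (18) gives

$$6S(u,u,\cdot)=\sigma^{-1}GX^{-1}(G-\sigma I)X^{-1}.$$

The matrix $G$ has the eigenvalue $\beta_k$ with multiplicity $m-1$ and the simple eigenvalue $\sigma$. Both are nonzero, so $S(u,u,\cdot)$ has rank $m-1\ge1$. In particular $bS\ne0$, and Lemma 1 proves (i).

*Step 5: $\det E'\not\equiv0$.* Let $U$ be a complement of $\mathbb R\mathbf 1$, and let $\Pi$ be a projection onto $\mathbf 1^\perp$. For $u\in U$, put

$$s(u)=S(u,u,u),\qquad q(u)=\langle s(u),u\rangle.$$

We have $Z(t\mathbf 1+u)=bt^4\mathbf 1+4bt^3u+O(\|u\|^2)$. Hence (14) and Step 3 give

$$E(t\mathbf 1+u)=-7bt^4s(u)+O(\|u\|^4),$$

$$\langle E(t\mathbf 1+u),\mathbf 1\rangle=\langle s(u),Z(t\mathbf 1+u)\rangle=4bt^3q(u)+O(\|u\|^5).$$

As $\varepsilon\to0$, the polynomial maps

$$(t,u)\mapsto\big(\varepsilon^{-3}\Pi E(t\mathbf 1+\varepsilon u),\ \varepsilon^{-4}\langle E(t\mathbf 1+\varepsilon u),\mathbf 1\rangle\big)$$

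therefore converge coefficientwise to

$$E_0(t,u)=\big(-7bt^4s(u),\ 4bt^3q(u)\big).$$

If $\det E'$ vanished identically, so would the Jacobian determinant of $E_0$.

Choose $u\in U$ such that $q(u)\neq0$ and $S(u,u,\cdot)$ is injective on $U$. This is possible because, by Steps 3 and 4, each condition defines a nonempty Zariski open subset of $U$. Let $(\tau,v)$ lie in the kernel of $E_0'(1,u)$. The first component gives $S(u,u,4\tau u+3v)=0$, so $v=-\frac43\tau u$. The second gives

$$0=3\tau q(u)+4\langle s(u),v\rangle=-\tfrac73\,\tau q(u).$$

Thus $\tau=0$ and $v=0$, and so $\det E'\not\equiv0$. The iteration maps are analytic near $\alpha$, and Lemma 2 with $p=7$ proves (ii). □

**Remark 3.** Theorem 4 concerns the side-length equations (15) with the prevertices as unknowns. The statements of Theorem 2 are preserved by invertible affine changes of the unknowns and of the equations, but not by general nonlinear changes. The theorem therefore makes no claim about formulations that use logarithmic variables or ratios of side lengths.
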